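# Chance constraints with underlying convexity: regularity from a one-dimensional Hölder density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient formulas for chance constraints usually depend on the law of the random vector and on how it enters the constraint. We show that a condition on one scalar variable can replace this information. Let $g(x,\xi)$ be convex in $x$ and Lipschitz in $x$ for the $L^q$ norm. Assume that $g(x,\xi)$ has a bounded $\alpha$-Hölder density near the threshold, uniformly in $x$, and that $q>1+2/\alpha$. Then the violation probability is convex up to an error of order $\|x-y\|^{1+\theta}$, with $\theta>0$ and a dimension-free constant. It is therefore Clarke regular, and we give an exact formula for its subdifferential. For $q=\infty$ we obtain $\theta=\alpha/(2+\alpha)$, which is optimal. If $g$ is uniformly $C^\beta$ in $x$, with $\beta>1$ not an integer, then uniform $C^\beta$ regularity in the threshold alone is necessary and sufficient for joint $C^\beta$ regularity. We draw consequences for two penalty methods.

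## 1 Introduction

A chance constraint asks that a decision be safe with a prescribed probability. The model goes back to [1]; see [18] for the classical theory and [24] for a survey. We study the problem

$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P[g(x,\xi)\le 0]\ge p, \tag{1}
$$

where $p\in(0,1)$, the set $\mathcal X\subset\mathbb R^d$ is closed and convex, and $f$ and $g(\cdot,\xi)$ are convex. We allow $g$ to be nonsmooth, so joint constraints are covered by taking a maximum.

Laguel, Malick and van Ackooij [14] rewrite (1) as a bilevel problem. Its lower level minimizes, over a scalar $s$, the function of Rockafellar and Uryasev [20]

$$
G(x,s)=s+\tfrac1{1-p}\,\mathbb E[(g(x,\xi)-s)_+].
$$

For a finite sample, they obtain an exact penalty with a difference-of-convex (DC) structure. They also show that the underlying error bound fails when $g(x,\xi)$ has a continuous density. The later DC methods [15, 28] address the sampled problem as well. This leaves a basic question: what remains of the convexity of $g$ in the true constraint? It is not even clear that $\varphi$ has directional derivatives; see [3] for a discussion of this difficulty.

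The available answers use other structure. Surface-integral formulas [17, 23] need a density for $\xi$ and smoothness of $g$ in $\xi$. The spherical-radial approach [8, 25, 26, 27] reaches nonsmooth constraints. It uses a Gaussian or otherwise absolutely continuous vector, together with convexity-type assumptions *in $\xi$*. The formula $\nabla Q_p=\mathbb E[\nabla g\mid g=Q_p]$ for the quantile is proved in [21] for linear losses with a conditional density. It is proved in [9] for general losses, but with the differentiability of the distribution function in $x$ among the hypotheses. See also [16] for joint constraints.

In this paper, we show that regularity of the lower level in its own scalar variable forces regularity in $x$. The law of $\xi$ may be singular or infinite-dimensional, and $g$ need only be measurable in $\xi$. To our knowledge, the following results are new.

- Suppose that $g(x,\xi)$ has a Hölder density, uniformly in $x$, and that its increments have enough moments. Then $1-\varphi$ is convex up to a superlinear error and Clarke regular, with an explicit subdifferential (Theorem 3). It is continuously differentiable if, in addition, the *mean* of $g$ has a Lipschitz gradient (Theorem 5).
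- For uniformly Lipschitz $g$, the exponent of the error is optimal, already for a maximum of three affine functions. A merely continuous density does not ensure directional differentiability (Propositions 9 and 10).
- For uniformly smooth $g$, convex or not, the scalar condition is necessary and sufficient at every non-integer order $\beta>1$ (Theorem 6).

Section 2 builds a convex model of the probability function, and Section 3 derives the regularity results. Section 4 applies them to the double penalization of [14] and, for uniformly Lipschitz data, to a stochastic method with a dimension-free guarantee. Section 5 contains the counterexamples. Two complementary results are proved in the appendix.

## 2 Probability functions seen from the lower level

We state our assumptions in Section 2.1 and prove our main estimate in Section 2.2.

### 2.1 Basics: densities, quantiles and paraconvex functions

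Let $U\supset\mathcal X$ be an open convex set on which $f$ and all the $g(\cdot,\xi)$ are finite and convex. The variable $\xi$ takes values in any measurable space, and each $g(x,\xi)$ is integrable. We write

$$
F(x,s)=\mathbb P[g(x,\xi)\le s],\qquad R=1-F,\qquad Q_r(x)=\inf\{s:F(x,s)\ge r\}.
$$

Fix $\alpha\in(0,1]$ and $q\in(1+2/\alpha,\infty]$. Our assumptions are the following.

**(A1)** $\|g(y,\xi)-g(x,\xi)\|_{L^q}\le L\|y-x\|$ for all $x,y\in U$.

**(A2)** There is an open interval $I$ on which each $F(x,\cdot)$, $x\in U$, has a derivative $\rho(x,\cdot)$ satisfying $\rho\le M$ and $|\rho(x,s)-\rho(x,s')|\le M|s-s'|^\alpha$.

Since $\partial_s^2G=\rho/(1-p)$, assumption (A2) concerns each lower-level problem separately. It can be checked on the characteristic function: for $\alpha<1$, a uniform bound $|\mathbb E e^{i\omega g(x,\xi)}|\le C(1+|\omega|)^{-1-\alpha}$ implies it by Fourier inversion. We set

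$$
\kappa=\frac{2q}{q+1},\qquad \theta=\frac{\kappa(1+\alpha)}{2+\alpha}-1. \tag{2}
$$

The condition on $q$ is equivalent to $\theta>0$. For $q=\infty$, we read $\kappa=2$ and $\theta=\alpha/(2+\alpha)$.

We call a function $\psi$ *$\theta$-paraconvex* on $U$, with constant $A$, if

$$
\psi((1-a)x+ay)\le(1-a)\psi(x)+a\psi(y)+A\|y-x\|^{1+\theta}
$$

for all $x,y\in U$ and $a\in[0,1]$. The notion is due to Rolewicz; see [11], and [4] for its relation to lower-$C^{1,\theta}$ functions. We write $\partial$ for the Clarke subdifferential [2]. Clarke regularity means that the directional derivative $\psi'(x;\cdot)$ exists and is the support function of $\partial\psi(x)$. The next lemma is known, and we include a proof in Appendix A.1.

**Lemma 1.** *Let $0<\theta<1$, and let $\psi$ be locally bounded and $\theta$-paraconvex on $U$ with constant $A$. Then $\psi$ is locally Lipschitz and Clarke regular. With $A'=2A/(1-2^{-\theta})$, we have*

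$$
\psi(y)\ge\psi(x)+\psi'(x;y-x)-A'\|y-x\|^{1+\theta}\qquad(x,y\in U). \tag{3}
$$

*If $-\psi$ is also $\theta$-paraconvex, then $\psi$ is locally $C^{1,\theta}$.*

### 2.2 A convex model at every scale

Fix $s\in I$ and $\tau\in(0,1]$ with $[s-2\tau,s+2\tau]\subset I$, and abbreviate $R(x)=R(x,s)$. For $x\in U$ and $0<t\le\tau$, we keep only the scenarios that are nearly active at $x$:

$$
m_{x,t}(y)=\frac1{2t}\,\mathbb E\big[(g(y,\xi)-g(x,\xi))\,\mathbf 1_{|g(x,\xi)-s|\le t}\big].
$$

This function is convex in $y$ and vanishes at $x$. To compare it with $R$, we replace $\partial_sG$ by a finite difference. This is a centered version of the approximation of Hong, Yang and Zhang [10].

**Lemma 2.** *Under (A1) and (A2), there is a constant $C$, depending only on $L,M,\tau,q$, such that for all $x,y\in U$ and $0<t\le\tau$,*

$$
|R(y)-R(x)-m_{x,t}(y)|\le C\Big(t^{1+\alpha}+\frac{\|y-x\|^\kappa}{t}\Big). \tag{4}
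$$

*Proof.* Define

$$
R_t(x)=\frac1{2t}\int_{-t}^tR(x,s+\sigma)\,d\sigma=\frac1{2t}\,\mathbb E\big[(g(x,\xi)-s+t)_+-(g(x,\xi)-s-t)_+\big].
$$

The linear term in the expansion of $R(x,s+\sigma)$ integrates to zero. Hence (A2) gives $|R_t-R|\le Mt^{1+\alpha}$ on $U$.

Put $Y=g(x,\xi)-s$, $D=g(y,\xi)-g(x,\xi)$ and $r=\|y-x\|$. For $b=\pm t$, let

$$
e_b=(Y+D-b)_+-(Y-b)_+-D\,\mathbf 1_{Y>b}.
$$

Since $Y$ has no atom at $\pm t$, we have

$$
R_t(y)-R_t(x)-m_{x,t}(y)=\frac{\mathbb E e_{-t}-\mathbb E e_t}{2t}.
$$

Considering the cases $Y>b$ and $Y\le b$ gives, for every $a>0$,

$$
0\le e_b\le(|D|-|Y-b|)_+\le(a-|Y-b|)_++(|D|-a)_+.
$$

The first term on the right has mean at most $Ma^2$ if $a\le\tau$, and at most $a\le a^2/\tau$ otherwise. For finite $q$, the second has mean at most $(Lr)^qa^{1-q}$. This equals $a^2$ for $a=(Lr)^{\kappa/2}$. For $q=\infty$, the same choice of $a$ makes the second term vanish. Thus $\mathbb E e_b\le(M+1/\tau+1)(Lr)^\kappa$, and (4) follows. ∎

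For $q=\infty$, a merely bounded density would give the error $t+r^2/t$, which is never $o(r)$. The Hölder exponent is what makes the model accurate to first order.

## 3 Regularity of chance constraints

We treat nonsmooth constraints in Section 3.1, constraints with a smooth mean in Section 3.2, and smooth constraints in Section 3.3. Convexity alone gives differentiability almost everywhere (Appendix A.2), but a solution of (1) may lie in the exceptional set. The results below hold at every point.

### 3.1 Subdifferentials of probability and quantile functions

Call a family $\varepsilon_t>0$ *admissible* if

$$
\varepsilon_t/t^{1+\alpha}\to\infty\quad\text{and}\quad\varepsilon_t^{\kappa-1}/t\to0\qquad\text{as }t\downarrow0.
$$

Such families exist, because $\theta>0$ means $(1+\alpha)(\kappa-1)>1$. We write $\partial_\varepsilon$ for the $\varepsilon$-subdifferential of convex analysis.

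**Theorem 3.** *Under (A1) and (A2), the function $R=R(\cdot,s)$ is $\theta$-paraconvex on $U$, with a constant depending only on $L,M,\tau,\alpha,q$. It is locally Lipschitz and Clarke regular. For every $x\in U$ and every admissible family,*

$$
\partial R(x)=\lim_{t\downarrow0}\ \partial_{\varepsilon_t}m_{x,t}(x)\qquad\text{in the Hausdorff distance.} \tag{5}
$$

*Proof.* Let $r=\|y-x\|>0$. If $r>1$, the paraconvexity inequality holds with constant $1$, since $0\le R\le1$. If $r\le1$, take $t=\tau r^{\kappa/(2+\alpha)}$. The right side of (4) is then at most $C'r^{1+\theta}$ at every point of $[x,y]$. For $x_a=(1-a)x+ay$, convexity of the model gives

$$
\begin{aligned}
R(x_a)-R(x)&\le m_{x,t}(x_a)+C'r^{1+\theta}\le a\,m_{x,t}(y)+C'r^{1+\theta}\\
&\le a\,(R(y)-R(x))+2C'r^{1+\theta}.
\end{aligned}
$$

This is paraconvexity, and Lemma 1 applies.

To prove (5), fix a direction $e$. By (4), every admissible family $h_t$ satisfies

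$$
m_{x,t}(x+h_te)/h_t\to R'(x;e). \tag{6}
$$

The support function of the compact convex set $\partial_{\varepsilon_t}m_{x,t}(x)$ is [19, §23]

$$
\sigma_t(e)=\inf_{h>0,\ x+he\in U}\frac{m_{x,t}(x+he)+\varepsilon_t}{h}.
$$

The families $h_t^-=(\varepsilon_tt^{1+\alpha})^{1/2}$ and $h_t^+=(\varepsilon_tt^{1/(\kappa-1)})^{1/2}$ are admissible, with $h_t^-=o(\varepsilon_t)$ and $\varepsilon_t=o(h_t^+)$. Taking $h=h_t^+$ in the infimum gives $\limsup\sigma_t(e)\le R'(x;e)$.

For the reverse inequality we use convexity twice. If $h\ge h_t^-$, the quotient is at least $m_{x,t}(x+h_t^-e)/h_t^-$, which tends to $R'(x;e)$. If $h<h_t^-$, it is at least

$$
-\frac{m_{x,t}(x-h_t^-e)}{h_t^-}+\frac{\varepsilon_t}{h_t^-},
$$

which tends to $+\infty$ by (6). So $\sigma_t$ converges pointwise to the support function of $\partial R(x)$. For compact convex sets, this is Hausdorff convergence. ∎

The same properties pass to the solution of the lower-level problem.

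**Corollary 4.** *Assume (A1) and (A2). Let $\bar x\in U$ satisfy $\bar s:=Q_p(\bar x)\in I$ and $\rho(\bar x,\bar s)>0$. On a ball $B$ around $\bar x$, and for $r$ near $p$, the function $Q_r(x)$ is Lipschitz in $(x,r)$ and $\theta$-paraconvex in $x$, uniformly in $r$. For $x\in B$ and admissible $\varepsilon_t$,*

$$
\partial Q_p(x)=\frac{\partial_xR(x,Q_p(x))}{\rho(x,Q_p(x))}
=\lim_{t\downarrow0}\ \partial_{\varepsilon_t}\Big(\mathbb E\big[g(\cdot,\xi)\ \big|\ |g(x,\xi)-Q_p(x)|\le t\big]\Big)(x).
$$

*Proof.* Apply Theorem 3, at level $0$, to the convex functions $(x,s)\mapsto g(x,\xi)-s$. It shows that $R$ is jointly paraconvex and Lipschitz near $(\bar x,\bar s)$. By (A2), $\rho$ is a uniform limit of difference quotients of $F$, so it is jointly continuous there. Hence $\rho\ge\rho_0>0$ on a neighborhood $B\times J$.

After shrinking $B$, and for $r$ near $p$, the quantile $Q_r(x)$ is the unique root of $F(x,\cdot)=r$ in the open interval $J$. The bound $\rho\ge\rho_0$ makes this root Lipschitz in $(x,r)$.

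Let $(x_a,s_a)$ be a convex combination of $(x,Q_r(x))$ and $(y,Q_r(y))$. Joint paraconvexity gives $F(x_a,s_a)\ge r-C\|y-x\|^{1+\theta}$. Therefore

$$
Q_r(x_a)\le s_a+C\rho_0^{-1}\|y-x\|^{1+\theta},
$$

so $Q_r$ is paraconvex.

Expanding the identity $R(x+he,Q_p(x+he))=1-p$ at $h=0^+$, and using the continuity of $\rho$, gives $Q_p'(x;e)=R'(x;e)/\rho$ at the level $Q_p(x)$. Clarke regularity yields the first formula. The conditional expectation equals $m_{x,t}/\rho_t$ up to an additive constant, where $\rho_t=\mathbb P[|g(x,\xi)-Q_p(x)|\le t]/(2t)$ tends to $\rho$. The second formula follows from (5), applied to the admissible family $\rho_t\varepsilon_t$. ∎

These results give a direct meaning to the Karush–Kuhn–Tucker (KKT) conditions for (1). Take $s=0$. Suppose that a feasible $x$ satisfies

$$
0\in\partial f(x)+\nu\,\partial R(x)+N_{\mathcal X}(x),\qquad \nu\ge0,\qquad \nu(\varphi(x)-p)=0.
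$$

Then (3) gives $f(y)\ge f(x)-C\nu\|y-x\|^{1+\theta}$ for every feasible $y$. No first-order improvement is possible at such a point.

### 3.2 Differentiability when the mean is smooth

Kinks of convex functions cannot cancel in an average. Smoothness of the mean $\bar g(x)=\mathbb E g(x,\xi)$ therefore controls the kinks of the model. The mean can be smooth although every $g(\cdot,\xi)$ has a kink, as for $|x-\xi|$ when $\xi$ has a bounded density.

**Theorem 5.** *Assume (A1) and (A2), and suppose that $\bar g$ has a Lipschitz gradient on $U$. Then $F$ is locally $C^{1,\theta}$ on $U\times I$. At each $x$, the gradient $\nabla g(x,\xi)$ exists almost surely, and*

$$
\nabla_xF(x,s)=-\lim_{t\downarrow0}\frac1{2t}\,\mathbb E\big[\nabla g(x,\xi)\,\mathbf 1_{|g(x,\xi)-s|\le t}\big].
$$

*In the situation of Corollary 4, the quantile is $C^{1,\theta}$ near $\bar x$, with*

$$
\nabla Q_p(x)=\lim_{t\downarrow0}\mathbb E\big[\nabla g(x,\xi)\ \big|\ |g(x,\xi)-Q_p(x)|\le t\big].
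$$

*Proof.* Monotone convergence gives $\mathbb E\,g'(x,\xi;e)=\langle\nabla\bar g(x),e\rangle$. So the nonnegative variable $g'(x,\xi;e)+g'(x,\xi;-e)$ has mean zero. Taking for $e$ the coordinate vectors shows that $g(\cdot,\xi)$ is almost surely differentiable at $x$.

Let $v_t=\frac1{2t}\mathbb E[\nabla g(x,\xi)\mathbf 1_{|g(x,\xi)-s|\le t}]$. The linearization error of $g(\cdot,\xi)$ is nonnegative, so dropping the indicator can only increase its mean:

$$
0\le m_{x,t}(y)-\langle v_t,y-x\rangle\le\frac{\bar g(y)-\bar g(x)-\langle\nabla\bar g(x),y-x\rangle}{2t}\le\frac{C\|y-x\|^2}{t}.
$$

Since $\kappa\le2$, estimate (4) holds for $\|y-x\|\le1$ with the linear model $\langle v_t,y-x\rangle$ and a larger constant. The first step of the proof of Theorem 3 then applies to both $R$ and $-R$. By Lemma 1, $R$ is locally $C^{1,\theta}$, and (6) becomes $v_t\to\nabla R(x)$.

Joint regularity follows by considering $g(x,\xi)-s$. The statements on $Q_p$ follow from the implicit function theorem. ∎

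When $q=\infty$ and $\nabla\bar g$ is Lipschitz, this is a characterization: $F$ has a Hölder gradient near a point if and only if (A2) holds near that point for some $\alpha$.

### 3.3 An exact criterion for smooth constraints

For uniformly smooth constraints, there is no loss in the exponent and convexity is not needed. We write $C^\beta=C^{n,\beta-n}$, where $n=\lfloor\beta\rfloor$.

**Theorem 6.** *Let $\beta>1$ be a non-integer. Suppose that the functions $g(\cdot,\xi)-g(\bar x,\xi)$, convex or not, are bounded in $C^\beta$ on a neighborhood of $\bar x$, uniformly in $\xi$. For any $\bar s$, the following are equivalent.*

1. *$F$ is jointly $C^\beta$ near $(\bar x,\bar s)$.*
2. *For $x$ near $\bar x$, the functions $F(x,\cdot)$ are uniformly bounded in $C^\beta$ on an interval around $\bar s$.*

The proof adapts two classical tools, the Littlewood–Paley decomposition and Bernstein's inequality. The idea is that an oscillation of frequency $1/t$ in the threshold essentially creates only frequencies $O(1/t)$ in $x$.

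*Proof.* Clearly 1 implies 2, so assume 2. Replacing $g$ by $g(x,\xi)-s$, with $(x,s)$ as the decision, it suffices to treat $\bar s=0$ and to show that $F(\cdot,0)$ is $C^\beta$. This function is Lipschitz near $\bar x$, since $g$ is Lipschitz in $x$ and $F$ is Lipschitz in $s$. Fix $x$ near $\bar x$ and a unit vector $e$. All constants below are independent of $x$, $e$ and $\xi$.

*Step 1: localization.* Take the Taylor polynomial of degree $n$ of $r\mapsto g(x+re,\xi)$ at $0$. Multiply its nonconstant part by a fixed smooth cutoff equal to $1$ near $0$, and call the result $y_\xi(r)$. Each derivative of positive order of $y_\xi$ is uniformly bounded on $\mathbb R$. For a small fixed $\delta$, we have $|y_\xi(r)-g(x+re,\xi)|\le C|r|^\beta$ when $|r|\le\delta$.

Put $P(r,\sigma)=\mathbb P[y_\xi(r)\le\sigma]$. For $|r|\le\delta$, let $a_r$ be the Taylor polynomial of degree $n$ of $F(x+re,\cdot)$ at $0$. For $|r|>\delta$, let $a_r=0$. Then

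$$
|P(r,\sigma)-a_r(\sigma)|\le C(|r|+|\sigma|)^\beta\qquad\text{for all }r,\sigma\in\mathbb R.
$$

Near the origin, this follows from assumption 2. Elsewhere, it holds because $P$ and the coefficients of $a_r$ are bounded.

*Step 2: decomposition.* Let $k$ be a real Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-1,1]$. Its integral is $1$ and its higher moments vanish. With $K(z)=\int_z^\infty k$, set

$$
P_t(r)=\int P(r,t\sigma)k(\sigma)\,d\sigma=\mathbb E K(y_\xi(r)/t),\qquad w_t=P_t-P_{2t}.
$$

Step 1 gives

$$
|P_t(r)-a_r(0)|+|w_t(r)|\le C(|r|+t)^\beta. \tag{7}
$$

Moreover $w_t(r)=\mathbb E\Psi(y_\xi(r)/t)$, where $\Psi(z)=K(z)-K(z/2)$ is a Schwartz function whose Fourier transform is supported in $[-1,1]$.

*Step 3: a derivative bound.* Fix $\xi$, $r$, $t\le1$ and $\omega\in[-1,1]$. Write

$$
E(u):=e^{i\omega y_\xi(r+tu)/t}=E(0)\,e^{i\nu u}e^{i\vartheta(u)},\qquad\nu=\omega y_\xi'(r),
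$$

where $\vartheta(u)=\omega\,[y_\xi(r+tu)-y_\xi(r)-tuy_\xi'(r)]/t$. We have $|\vartheta'(u)|\le Ct|u|$, and $|\vartheta^{(j)}|\le C_jt^{j-1}$ for $j\ge2$. Thus $|\vartheta^{(j)}(u)|\le C_jt^{j/2}(1+|u|)^j$ for all $j\ge1$. By the chain rule, the derivatives of $e^{i\vartheta}$ obey bounds of the same form. So $e^{i\vartheta}$ differs from its Taylor polynomial of degree $2n+1$ by at most $Ct^{n+1}(1+|u|)^{4n+4}$.

Choose a Schwartz function $\chi$ such that $\int e^{i\nu u}\chi(u)\,du=(i\nu)^{n+1}$ on a bounded open interval containing all possible values of $\nu$. Differentiating in $\nu$ shows that $\int\phi\chi=\phi^{(n+1)}(0)$ whenever $\phi$ is $e^{i\nu u}$ times a polynomial. Consequently

$$
\Big|E^{(n+1)}(0)-\int E\chi\Big|\le Ct^{n+1}.
$$

Integrating against $\widehat\Psi(\omega)/2\pi$ and taking expectations gives

$$
\Big|t^{n+1}w_t^{(n+1)}(r)-\int w_t(r+tu)\chi(u)\,du\Big|\le Ct^{n+1}.
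$$

Together with (7), this yields $|w_t^{(n+1)}(r)|\le Ct^{\beta-n-1}$ for $|r|\le(n+1)t$.

*Step 4: summation.* For small $h>0$, choose $J$ with $1<2^Jh\le2$. Then $P_h=\sum_{0\le j<J}w_{2^jh}+P_{2^Jh}$, and the last term has a bounded derivative of order $n+1$. Since $\beta<n+1$, we get $|P_h^{(n+1)}|\le Ch^{\beta-n-1}$ on $[0,(n+1)h]$.

The finite difference of $P_h$ at $0$, of order $n+1$ and step $h$, is therefore $O(h^\beta)$. By (7), the same holds for $r\mapsto F(x+re,0)$, uniformly in $x$ and $e$. For $n<\beta<n+1$, a continuous function whose differences of order $n+1$ are uniformly $O(h^\beta)$ is locally $C^\beta$ [22, §§2.5.12, 3.4.2]. ∎

Proposition 10 below shows that the equivalence fails for $\beta=1$, even for affine $g$.

## 4 Penalization with continuous distributions

We apply the previous results to two penalty functions for the true problem,

$$
\Pi_Q=f+\mu\,(Q_p)_+\qquad\text{and}\qquad\Pi_\varphi=f+\mu\,(p-\varphi)_+,\qquad\mu>0.
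$$

A point $x\in\mathcal X$ is *$\varepsilon$-stationary* for $\Pi$ if $\operatorname{dist}(0,\partial\Pi(x)+N_{\mathcal X}(x))\le\varepsilon$. A feasible $0$-stationary point of either function is a KKT point of (1). The guarantees below concern stationarity only, and do not exclude infeasible stationary points.

### 4.1 The double penalization

The penalized problem of [14] is to minimize over $\mathcal X\times\mathbb R$ the function

$$
\Phi(x,\eta)=f(x)+\lambda\big(G(x,\eta)-\min_sG(x,s)\big)+\mu\,\eta_+.
$$

Its authors report that it works well to keep $\mu$ fixed while $\lambda$ grows. The next result supports this choice for continuous distributions, where their exactness result does not apply.

We call $z\in\mathcal X\times\mathbb R$ *stationary* if $\Phi(z')\ge\Phi(z)-o(\|z'-z\|)$ for $z'\in\mathcal X\times\mathbb R$. This includes local minimizers and is stronger than DC criticality.

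**Proposition 7.** *In the situation of Corollary 4, put $w=\mu(1-p)/\lambda$. There are $\delta,w_0,C>0$, independent of $\lambda$ and $\mu$, with the following property. If $w\le w_0$ and $(x,\eta)$ is stationary for $\Phi$ with $\|x-\bar x\|\le\delta$, then $x$ is within distance $Cw^{1/(1+\theta)}$ of a $C\mu w^{\theta/(1+\theta)}$-stationary point of $\Pi_Q$.*

*Proof.* Choose $\delta$ so that the closed ball $B'$ of center $\bar x$ and radius $2\delta$ lies in $B$, and let $w$ be small. For $y\in B$, the convex function $\Phi(y,\cdot)$ has subdifferential $\frac\mu w(F(y,\eta)-p)+\mu\,\partial(\eta_+)$ on $J$. Its unique minimizer is therefore

$$
\eta(y)=\min\{Q_p(y),\,Q_{p-w}(y)_+\},
$$

which is Lipschitz in $y$. The minimum value is

$$
\psi(y)=f(y)+\frac\mu w\int_0^{Q_p(y)_+}\min\{w,\,p-F(y,s)\}\,ds=f(y)+\frac\mu w\int_{p-w}^pQ_r(y)_+\,dr.
$$

By Corollary 4, $\psi$ is $\theta$-paraconvex with constant $O(\mu)$, and $0\le\Pi_Q-\psi\le\mu w/\rho_0$.

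Stationarity forces $\eta=\eta(x)$. Since $\eta(\cdot)$ is Lipschitz, it also gives $\psi'(x;y-x)\ge0$ for $y\in\mathcal X\cap B$. By (3), there is a constant $C_1>0$ such that, for these $y$,

$$
\Pi_Q(y)\ge\Pi_Q(x)-\mu w/\rho_0-C_1\mu\|y-x\|^{1+\theta}.
$$

Let $\hat x$ minimize $\Pi_Q(y)+2C_1\mu\|y-x\|^{1+\theta}$ over $\mathcal X\cap B'$. Comparing with $y=x$ gives $C_1\|\hat x-x\|^{1+\theta}\le w/\rho_0$. For small $w$, the point $\hat x$ is thus interior to $B'$. Its optimality condition shows that it is $4C_1\mu\|\hat x-x\|^\theta$-stationary. ∎

### 4.2 A stochastic subgradient method

For general Lipschitz functions, no first-order method can get close to an $\varepsilon$-stationary point in a number of steps independent of the dimension [13]. We show that this is possible for $\Pi_\varphi$.

Kannan and Luedtke [12] apply stochastic subgradient steps to a smoothed probability, using the analysis of Davis and Drusvyatskiy [5]. We use the same envelope argument. Lemma 2 lets us state the conclusion for the unsmoothed function.

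Fix $t\in(0,\tau]$ and $m=\lceil t^{-2-2\alpha}\rceil$. At $x_k\in\mathcal X$, draw $2m$ fresh independent scenarios. Let $\hat\varphi$ be the frequency of $g(x_k,\xi_i)\le0$ among the first $m$. With measurably chosen subgradients $s_f\in\partial f(x_k)$ and $s_i\in\partial g(x_k,\xi_i)$, set

$$
\hat v=\frac1{2tm}\sum_{i=m+1}^{2m}\mathbf 1_{|g(x_k,\xi_i)|\le t}\,s_i,\qquad
v_k=s_f+\mu\mathbf 1_{\hat\varphi<p}\,\hat v,\qquad
x_{k+1}=\operatorname{proj}_{\mathcal X}(x_k-t^{1+\alpha}v_k).
$$

**Theorem 8.** *Suppose that $f$ and all the $g(\cdot,\xi)$ are convex and $L$-Lipschitz on $U$. Suppose also that (A2) holds with $[-2\tau,2\tau]\subset I$, and that $\Pi_\varphi(x_0)-\inf_{\mathcal X}\Pi_\varphi\le\Delta$. There is $c>0$, depending only on $L,M,\tau,\alpha,\mu,\Delta$, such that the following holds.*

*For $\varepsilon\in(0,1]$, take $t=c\,\varepsilon^{2/\alpha}$ and $N=\lceil t^{-1-2\alpha}\rceil$. With probability at least $9/10$, an iterate drawn uniformly from $x_0,\dots,x_{N-1}$ is within distance $\varepsilon$ of an $\varepsilon$-stationary point of $\Pi_\varphi$. The method uses $O(\varepsilon^{-8-6/\alpha})$ samples and oracle calls, independently of $d$.*

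*Proof.* Condition on $x_k=x$, and write $\Pi=\Pi_\varphi$. We have $\mathbb E\|\hat v\|^2\le L^2M^2+L^2M/(2tm)$, so $\mathbb E\|v_k\|^2\le V$ for a constant $V$.

Let $\pi=\mathbb P[\hat\varphi<p]$. By independence, $\mathbb Ev_k=s_f+\mu\pi\,\mathbb E\hat v$. Checking the two signs of $p-\varphi(x)$ gives

$$
(p-\varphi(x))_+-\pi\,(p-\varphi(x))\le\mathbb E|\hat\varphi-\varphi(x)|\le m^{-1/2}\le t^{1+\alpha}.
$$

We also have $(p-\varphi(y))_+\ge\pi(p-\varphi(y))$ and $m_{x,t}(y)\ge\langle\mathbb E\hat v,y-x\rangle$. Lemma 2, with $\kappa=2$, therefore gives a constant $A\ge1$ such that

$$
\Pi(y)\ge\Pi(x)+\langle\mathbb Ev_k,y-x\rangle-At^{1+\alpha}-\tfrac At\|y-x\|^2\qquad(y\in\mathcal X). \tag{8}
$$

Put $\ell=2A/t$, $\gamma=t^{1+\alpha}$ and $H(x)=\min_{y\in\mathcal X}\{\Pi(y)+\ell\|y-x\|^2\}$. Let $\hat x$ be a minimizer nearest to $x$, and set $r_k=\|\hat x-x\|$. Then $\hat x$ is $2\ell r_k$-stationary, and $\Pi(\hat x)\le\Pi(x)-\ell r_k^2$. By (8),

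$$
\langle\mathbb Ev_k,\hat x-x\rangle\le A\gamma-\ell r_k^2/2.
$$

Since the projection is nonexpansive,

$$
\mathbb EH(x_{k+1})\le\Pi(\hat x)+\ell\,\mathbb E\|x-\gamma v_k-\hat x\|^2\le H(x)-\gamma\ell^2r_k^2+\ell\gamma^2(2A+V).
$$

Taking full expectations and summing over $k$ yields

$$
\frac1N\sum_{k<N}\mathbb E(\ell r_k)^2\le\frac{\Delta}{\gamma N}+\ell\gamma(2A+V)\le(\Delta+4A^2+2AV)\,t^\alpha.
$$

For $c$ small enough, Markov's inequality gives $2\ell r_k\le\varepsilon$ with probability at least $9/10$, and then also $r_k\le\varepsilon$. The number of samples is $2mN=O(t^{-3-4\alpha})$. ∎

We do not claim that this power of $\varepsilon$ is optimal.

## 5 Illustrations of sharpness

Convexity cannot be dropped from Theorem 3. For $g(x,\xi)=g_0(x)+\xi$ with $\xi$ Gaussian, the quantile is the arbitrary Lipschitz function $g_0$ plus a constant. We now examine the exponent and the assumption on the density.

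In both examples, $d=1$ and $W$ is a random variable with a smooth, compactly supported density $\rho_W$ equal to $1/4$ on $[-1,1]$.

### 5.1 A joint constraint with three rows

**Proposition 9.** *For each $\alpha\in(0,1]$, there is a random function $g(\cdot,\xi)$ on $\mathbb R$, the maximum of three affine functions with slopes in $[-1,1]$, with two properties:*

- *(A2) holds with $U=I=\mathbb R$;*
- *for every $\theta'>\alpha/(2+\alpha)$, the function $R(\cdot,0)$ is $\theta'$-paraconvex on no neighborhood of $0$.*

*There is also such a maximum for which every $s$-derivative of $\rho$ is uniformly bounded, while $R(\cdot,0)$ is weakly convex on no neighborhood of $0$.*

*Proof.* Let $b$ be smooth and supported in $[-1,1]$, with $|b|\le1$ and $b(u)=u$ on $[-\frac12,\frac12]$. Fix $0<t\le1$ and $0<h\le t/2$. Given $W$, let $Z$ take each of the values $\pm1$ with probability $(1+b(W/t))/4$, and the value $0$ otherwise. Define

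$$
g_{t,h}(x)=\max\{W+xZ,\ \ W+hZ+x-h,\ \ W-hZ-x-h\}.
$$

For $|x|\le h$, this equals $W+xZ$, whose density is

$$
\frac{\rho_W(s-x)+2\rho_W(s)+\rho_W(s+x)}4+\frac1{16}\Big[b\Big(\frac{s-x}t\Big)-2b\Big(\frac st\Big)+b\Big(\frac{s+x}t\Big)\Big].
$$

For $|x|>h$, the variable $g_{t,h}(x)$ is a deterministic translate of $g_{t,h}(\pm h)$. The $j$-th derivative in $s$ of the bracket is $O(h^2t^{-2-j})$, so its $\alpha$-Hölder norm is $O(h^2t^{-2-\alpha})$. Integrating the density over $s>0$ gives

$$
\mathbb P[g_{t,h}(x)>0]=\mathbb P[W>0]-\frac{x^2}{16t}\qquad(|x|\le h). \tag{9}
$$

Now take $t_k=2^{-k^2}$, $h_k=t_k^{1+\alpha/2}/4$ and $x_k=2^{-k}$ for $k\ge1$. Let $g(x,\xi)$ equal $g_{t_k,h_k}(x-x_k)$ with probability $2^{-k}$. The bounds above give (A2).

The intervals $[x_k-h_k,x_k+h_k]$ are disjoint. On the $k$-th interval, each other component only undergoes a translation, so its violation probability is uniformly $C^{1,\alpha}$ in $x$. By (9),

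$$
R(x_k)-\frac{R(x_k-h_k)+R(x_k+h_k)}2=\frac{2^{-k}h_k^2}{16t_k}+O(h_k^{1+\alpha}).
$$

With $\theta=\alpha/(2+\alpha)$, the main term is a constant times $2^{-k}h_k^{1+\theta}$. Since $h_k\le2^{-k^2}$, it dominates both $h_k^{1+\alpha}$ and $h_k^{1+\theta'}$. This proves the first statement.

For the second, take $h_k=t_k^k/4$ instead. For each $j$, the sequence $h_k^2t_k^{-2-j}$ is then bounded. The remainder above becomes $O(h_k^2)$, while $2^{-k}/t_k\to\infty$. ∎

This settles the exponent of Theorem 3 for $q=\infty$. We do not know whether (2) is optimal for finite $q$.

### 5.2 A linear constraint with a continuous density

**Proposition 10.** *There is a bounded random vector $(W,Z)$ such that $g(x,\xi)=W+xZ$ has a density jointly continuous in $(x,s)$, but $\varphi$ has no right derivative at $0$.*

*Proof.* Let $b(u)=\sin\log\log(e/|u|)$ for $0<|u|\le1$, and $b(u)=0$ otherwise. This function is continuous away from $0$, and

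$$
b(ru)-b(r)\to0\quad\text{as }r\downarrow0,\ \text{locally uniformly in }u\ne0. \tag{10}
$$

Give $(W,Z)$ the density $\frac12\rho_W(w)(1+z\,b(w))$ on $\mathbb R\times[-1,1]$. Then

$$
\rho(x,s)=\frac12\int_{-1}^1\rho_W(s-xz)\,dz+\frac18\int_{-1}^1z\,b(s-xz)\,dz.
$$

Dominated convergence gives continuity away from the origin.

Now let $(x_j,s_j)\to0$, with norms $r_j>0$. Along a subsequence, $(x_j,s_j)/r_j$ converges to a unit vector. By (10), $b(s_j-x_jz)-b(r_j)\to0$ for almost every $z$. Since $\int_{-1}^1z\,dz=0$, the second integral tends to $0$, which is its value at the origin. So $\rho$ is continuous everywhere.

Finally, as $x\downarrow0$, (10) gives

$$
R(x,0)-R(0,0)=\frac18\int_{-1}^1\int_{-xz}^0(1+z\,b(w))\,dw\,dz=\frac x{12}\,(b(x)+o(1)).
$$

The difference quotient thus oscillates between $-1/12$ and $1/12$. ∎

## A Proofs of complementary results

### A.1 Proof of Lemma 1

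For $x,x+z\in U$ and $a\in(0,1]$, put $D_x(a)=(\psi(x+az)-\psi(x))/a$. If $b/2\le a\le b\le1$, paraconvexity on $[x,x+bz]$ gives $D_x(a)\le D_x(b)+2Ab^\theta\|z\|^{1+\theta}$. Summing over successive halvings, we get

$$
D_x(a)\le D_x(b)+A'b^\theta\|z\|^{1+\theta}\qquad(0<a\le b\le1). \tag{11}
$$

Take $b=1$ and let $z$ range over a small sphere. Since $\psi$ is locally bounded, (11) bounds all nearby difference quotients from above. Hence $\psi$ is locally Lipschitz.

Apply (11) at points $x'\to x$, with $a\downarrow0$. The Clarke derivative satisfies $\psi^\circ(x;z)\le D_x(b)+A'b^\theta\|z\|^{1+\theta}$. Letting $b\downarrow0$ shows that $\psi'(x;z)$ exists and equals $\psi^\circ(x;z)$. Taking $b=1$ gives (3).

Suppose that $-\psi$ is also paraconvex. Since $\partial(-\psi)=-\partial\psi$, every $v\in\partial\psi(x)$ satisfies

$$
|\psi(y)-\psi(x)-\langle v,y-x\rangle|\le C\|y-x\|^{1+\theta}.
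$$

So $\psi$ is differentiable. Combine this estimate for the pairs $(x,y)$, $(x,y')$ and $(y,y')$, where $\|y'-y\|=\|y-x\|$. This gives $\|\nabla\psi(y)-\nabla\psi(x)\|\le C'\|y-x\|^\theta$ locally. ∎

### A.2 Arbitrary distributions

**Proposition 11.** *If the functions $g(\cdot,\xi)$ are finite and convex on $U$, then $\varphi$ is Fréchet differentiable almost everywhere in $U$, whatever the law of $\xi$.*

*Proof.* Work in the interior of a closed ball $B\subset U$. The compact convex set $K_\xi=\{x\in B:g(x,\xi)\le0\}$ depends measurably on $\xi$. Let $\sigma_\xi$ be its support function. For each of the $2d$ signed coordinate vectors $e$, put

$$
c_e(x,\xi)=\max\{\langle v,x\rangle-\sigma_\xi(v):\ \|v\|_\infty=\langle v,e\rangle=1\},
$$

with $c_e=+\infty$ if $K_\xi$ is empty. When finite, $c_e$ is $\sqrt d$-Lipschitz in $x$ and satisfies $c_e(x+re,\xi)=c_e(x,\xi)+r$. Moreover, $x\in K_\xi$ if and only if $c_e(x,\xi)\le0$ for all $e$. Hence

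$$
|\varphi(y)-\varphi(x)|\le\sum_e\mathbb P\big[\,|c_e(x,\xi)|\le\sqrt d\,\|y-x\|\,\big].
$$

Along a line parallel to $e$, the law of $c_e(x,\xi)$ is only translated. By Lebesgue's theorem on monotone functions, the corresponding term is $O(\|y-x\|)$ for almost every $x$ on that line. By Fubini's theorem, $\limsup_{y\to x}|\varphi(y)-\varphi(x)|/\|y-x\|$ is finite almost everywhere. Stepanov's theorem [6, 3.1.9] states that a function is differentiable at almost every point where this quantity is finite. ∎
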